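# Topological Linear System Identification through an Unknown Homeomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topological class of a linear system survives every homeomorphic change of coordinates, but the existing method for learning it needs the state in linear coordinates. We ask what it costs to learn the class of a stable system on $\mathbb R^n$ from one trajectory recorded through an *unknown homeomorphism*. We construct a classifier whose error probability decays exponentially at a rate that does not depend on the homeomorphism, even if the noise density is unknown. For Gaussian noise this rate has the same order as the best rate in linear coordinates. The price is a burn-in time. For homeomorphisms of bi-Lipschitz distortion $D$, we prove that the optimal burn-in time is $D^{n-1}$ up to logarithmic factors.

## I. Introduction

Suppose that a stable linear system is observed through a nonlinear sensor,
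$$x_{t+1}=\theta x_t+w_t,\qquad y_t=\varphi(x_t),\qquad t=0,\dots,T. \tag{1}$$
The invertible matrix $\theta\in\mathbb R^{n\times n}$, the density of the noise $w_t$ and the homeomorphism $\varphi$ of $\mathbb R^n$ onto itself are all unknown. Two stable invertible matrices are topologically equivalent, that is, conjugate by a homeomorphism, exactly when they have the same orientation $\mathrm{or}(\theta)=\operatorname{sign}\det\theta$ [2]. Our goal is to learn $\mathrm{or}(\theta)$ from $y_0,\dots,y_T$.

Jongeneel, Sutter and Kuhn [1] introduced this problem for $\varphi=\mathrm{id}$. They showed that least squares misclassifies $\theta$ with probability at most $e^{-ra_T+o(a_T)}$ whenever $1\ll a_T\ll T$, where $r$ scales with $\sigma_{\min}(\theta)^2$. Since $\varphi\circ\theta\circ\varphi^{-1}$ lies in the same class as $\theta$, one may hope to dispense with linear coordinates. Least squares cannot do so, as a sensor close to the identity can make it converge to the wrong class (Section IV). We therefore ask whether the class can be learned in arbitrary coordinates, and how many observations this takes.

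**Related work.** Models like (1) are studied in identifiable representation learning [3], [4]. For Gaussian noise, the law of the observations determines the state up to an affine map [5], [6]. That is a statement about infinitely many observations. The finite-sample guarantees of [7] use control inputs and a given class of decoders, whose capacity enters the bounds. Finite-sample bounds for nonlinear independent component analysis appear in [8], where the lower bound keeps the mixing map fixed. A discrete relative of our problem is clustering in block Markov chains [9], and distribution-free exponents after a distribution-dependent burn-in are known in density estimation [10]. To our knowledge, neither a sensor-independent error exponent nor the dependence of the sample complexity on the distortion has been obtained for (1).

**Contributions.** Let $\Phi_D$ be the set of sensors whose *distortion* $\mathrm{Lip}(\varphi)\,\mathrm{Lip}(\varphi^{-1})$ is at most $D$.

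* Over a nonparametric family of noise densities, one classifier has error at most $e^{-rT}$ for every homeomorphism $\varphi$ and all $T\ge T_0(\varphi)$. The rate $r>0$ does not depend on $\varphi$. For Gaussian noise and $\sigma_{\min}(\theta)\ge\sigma$, it has the optimal order $\sigma^2$.
* Without knowing $D$, this classifier achieves $T_0(\varphi)=O(D^{n-1}\log(2D^{n-1}))$ on $\Phi_D$ (Theorem III.3).
* For $n\ge2$ and $T\le D^{n-1}/(\log D)^{22n}$, every classifier has worst-case error at least $\frac12-o(1)$ on $\Phi_D$. This holds even for two known Gaussian systems (Theorem III.5).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1$ for the $L^1$ or total variation norm. The mean of a $2\pi$-periodic function $F$ of one or several angles is $\langle F\rangle$. A *box* is a product of compact intervals. Unless stated otherwise, $c,C>0$ depend only on $n$ and the parameter $\beta$ below, and may change from line to line.

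## II. Preliminaries

Section II-A specifies the systems under study. Section II-B introduces a distance between them that does not refer to coordinates.

### A. The model class

**Assumption II.1 (Linear system).** Fix $\beta\ge1$ and $\sigma\in(0,1)$. The $w_t$ are i.i.d. with density $f$. The initial state is independent of them and follows the invariant distribution $\nu$. The model $M=(\theta,f)$ belongs to the set $\mathcal M$ defined by the following conditions.

1. $\|\theta^k\|\le\beta e^{-k/\beta}$ for all $k\ge0$, and $\sigma_{\min}(\theta)\ge\sigma$.
2. The density $f$ has mean zero, $\int e^{|w|^2/\beta}f(w)\,dw\le\beta$, $f(w)\ge e^{-\beta(1+|w|^2)}$, and $\|f(\cdot-a)-f\|_1\le\beta|a|$ for all $a\in\mathbb R^n$.

Let $\mathcal G\subset\mathcal M$ consist of the models with Gaussian $f$, and let $Q_M$ be the law of $(x_0,x_1)$. The distribution $\nu$ is that of $\sum_{k\ge0}\theta^kw_k$. It has mean zero and a positive density $p$, and $\mathbb E e^{c|x_0|^2}\le C$. The $k$-step transition law $P^k(x,\cdot)$ is the translate by $\theta^kx$ of a convolution with $f$, so
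$$\|P^k(x,\cdot)-P^k(x',\cdot)\|_1\le\beta^2e^{-k/\beta}|x-x'|\qquad(k\ge1). \tag{2}$$

**Lemma II.2 (Compactness).** *The set $\mathcal M$ is compact in $\mathbb R^{n\times n}\times L^1$, and $M\mapsto Q_M$ is continuous for $\|\cdot\|_1$.*

*Proof.* The defining conditions are preserved under limits, and the Kolmogorov–Riesz theorem gives relative compactness. Start the system at $0$. The joint density $\prod_{t\le k}f(x_{t+1}-\theta x_t)$ is $L^1$-continuous in $M$, and hence so is the law of $(x_k,x_{k+1})$. By (2), this law converges to $Q_M$ uniformly on $\mathcal M$. ∎

The next lemma uses the standard Poisson equation method; see, e.g., [11].

**Lemma II.3 (Concentration).** *For every Borel function $h:\mathbb R^{2n}\to[0,1]$ and every $\eta>0$,*
$$\mathbb P\Big(\Big|\frac1T\sum_{t<T}h(x_t,x_{t+1})-\int h\,dQ_M\Big|>\eta\Big)\le Ce^{-c\eta^2T}.$$

*Proof.* Put $h_0=h-\int h\,dQ_M$ and $\bar h(x)=\mathbb E[h_0(x_0,x_1)\mid x_0=x]$. By (2), the series $u=\sum_{k\ge0}P^k\bar h$ converges and $|u(x)-u(x')|\le C(1+|x-x'|)$. The variables
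$$d_t=h_0(x_t,x_{t+1})+u(x_{t+1})-u(x_t)$$
are martingale differences. Comparing $d_t$ with its value under an independent copy of $w_t$ gives $|d_t|\le C(1+|w_t|)$. Thus $d_t$ is conditionally sub-Gaussian, and $\mathbb P(|\sum_{t<T}d_t|>\eta T/2)\le2e^{-c\eta^2T}$. The remainder $u(x_T)-u(x_0)$ is bounded in absolute value by the sub-Gaussian variable $C(1+|x_0|+|x_T|)$. ∎

### B. A coordinate-free distance

Let $E$ be $\mathbb R^n$ or a finite set. A *pair law* is a probability measure $Q$ on $E\times E$ that has equal marginals $\nu$ and a density $L$ with respect to $\nu\otimes\nu$. For $Q_M$ this density is
$$L(x,\tilde x)=f(\tilde x-\theta x)/p(\tilde x).$$
A *labeling* is a Borel map $\ell$ from $E$ to a finite set, and $Q_\ell$ denotes the image of $Q$ under $\ell\times\ell$.

**Definition II.4 (Distance between pair laws).** *Set*
$$\Delta(Q,Q')=\inf_\mu\iint|L(x,\tilde x)-L'(z,\tilde z)|\,d\mu(x,z)\,d\mu(\tilde x,\tilde z), \tag{3}$$
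*where $\mu$ ranges over the couplings of $\nu$ and $\nu'$.*

This is the $\delta_1$ distance of graph limit theory [12], applied to nonsymmetric kernels. It is unchanged by renaming points, and gluing couplings gives the triangle inequality.

The infimum in (3) is attained. Indeed, the couplings form a weakly compact set. The objective is weakly continuous on this set, because approximating $L$ and $L'$ in $L^1$ by bounded continuous functions approximates it uniformly in $\mu$.

**Lemma II.5 (Bounds on $\Delta$).**

1. *Pair laws on the same space satisfy $\Delta(Q,Q')\le5\|Q-Q'\|_1$.*
2. *If $G(x,\tilde x)$ depends only on $(\ell(x),\ell(\tilde x))$, then $\Delta(Q,Q_\ell)\le2\|L-G\|_{L^1(\nu\otimes\nu)}$.*

*Proof.* Let $d=\|Q-Q'\|_1$. A maximal coupling $\mu$ of the marginals has mass at most $d/2$ off the diagonal. The measures $L\,\mu\otimes\mu$ and $L'\mu\otimes\mu$ have marginals $\mu$, so each has mass at most $d$ outside $\{x=z,\ \tilde x=\tilde z\}$. Their restrictions to this set are within $d$ of $Q$ and $Q'$, respectively. Their distance is therefore at most $2d+3d$.

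For the second claim, couple $x$ with $\ell(x)$. The density of $Q_\ell$ becomes the conditional expectation of $L$ given the two labels, and this is within $2\|L-G\|_{L^1(\nu\otimes\nu)}$ of $L$. ∎

## III. Main results

For a family $\mathcal F\subset\mathcal M$ containing both orientations, define
$$\Delta_{\mathcal F}=\inf\{\Delta(Q_M,Q_{M'}):M,M'\in\mathcal F,\ \mathrm{or}(\theta)\ne\mathrm{or}(\theta')\}.$$
We first show that this number is positive. We then turn it into an error exponent and determine the burn-in time.

### A. Separation of the two classes

We use the following case of [13, Theorem 1.2]: *if two translation-invariant metrics on $\mathbb R^n$ induce the usual topology, then every bijective isometry between them is affine.* Isometry theorems have been used for identifiability before, for conditional densities defined through a norm [14].

**Proposition III.1 (Separation).** *If $M,M'\in\mathcal M$ and $\Delta(Q_M,Q_{M'})=0$, then $\theta$ and $\theta'$ are similar. Consequently $\Delta_{\mathcal F}>0$ for every $\mathcal F$. Moreover, $\Delta_{\mathcal G}\ge c\sigma$.*

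*Proof.* Let $\mu$ attain (3) with value zero. Define
$$d(x,x^*)=\|f(\cdot-\theta x)-f(\cdot-\theta x^*)\|_1=\int|L(x,\cdot)-L(x^*,\cdot)|\,d\nu,$$
and define $d'$ likewise for $M'$. The function $d$ depends continuously on $x-x^*$ alone. Since $\theta$ is invertible and a probability density has no nonzero period, $d$ vanishes only when $x=x^*$. It tends to $2$ as $|x-x^*|\to\infty$. Hence $d$ and $d'$ are complete translation-invariant metrics inducing the usual topology.

By Fubini's theorem, there is a set $S$ of full $\mu$-measure such that $L(x,\cdot)=L'(z,\cdot)$ holds $\mu$-almost everywhere whenever $(x,z)\in S$. Thus $d(x,x^*)=d'(z,z^*)$ for all $(x,z),(x^*,z^*)\in S$. Both projections of $S$ are dense because $p,p'>0$. So $S$ lies in the graph of a bijective isometry, which has the form $x\mapsto Zx+b$. The zero means give $b=0$.

The measure $L\,\mu\otimes\mu=L'\mu\otimes\mu$ now exhibits $Q_{M'}$ as the image of $Q_M$ under $Z\times Z$. Taking conditional means yields $\theta'Z=Z\theta$. Lemmas II.2 and II.5 then give $\Delta_{\mathcal F}\ge\Delta_{\mathcal M}>0$.

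Now let $M,M'\in\mathcal G$ have opposite orientations, and let $\mu$ attain $\Delta=\Delta(Q_M,Q_{M'})$. The noise covariance $S_w$ and the state covariance have eigenvalues in $[c,C]$. Up to terms depending on only one argument, $\log L(x,\tilde x)$ equals $\tilde x^{\mathsf T}Bx$ with $B=S_w^{-1}\theta$. We have $\sigma_{\min}(B)\ge c\sigma$ and $\mathrm{or}(B)=\mathrm{or}(\theta)$. Define $B'$ likewise.

Draw independent points $(x_i,z_i)$ and $(\tilde x_i,\tilde z_i)$, $i=0,\dots,n$, from $\mu$. Let $X,X',\tilde X,\tilde X'$ be the square matrices with columns $x_i-x_0$, $z_i-z_0$, $\tilde x_i-\tilde x_0$ and $\tilde z_i-\tilde z_0$. Then
$$(\tilde X^{\mathsf T}BX)_{ij}=\log\frac{L(x_j,\tilde x_i)\,L(x_0,\tilde x_0)}{L(x_0,\tilde x_i)\,L(x_j,\tilde x_0)},$$
and the same identity holds for $M'$. With probability at least $3/4$, the following all hold:

* all $|x_i|$ and $|\tilde x_i|$ are at most $C$, so that all $L(x_j,\tilde x_i)\ge c$;
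* $\sigma_{\min}(X)\ge c$ and $\sigma_{\min}(\tilde X)\ge c$;
* all $|L(x_j,\tilde x_i)-L'(z_j,\tilde z_i)|$ are at most $C\Delta$, by Markov's inequality.

If $\Delta/\sigma$ is below a sufficiently small constant, then on this event
$$\|\tilde X^{\mathsf T}BX-\tilde X'^{\mathsf T}B'X'\|\le C\Delta<\sigma_{\min}(\tilde X^{\mathsf T}BX).$$
The two products then have the same orientation. Since $B$ and $B'$ do not, $\det X\det X'$ and $\det\tilde X\det\tilde X'$ have opposite signs. These two variables are i.i.d., so this has probability at most $1/2$, a contradiction. ∎

### B. A sensor-independent error exponent

The sensor will enter the error bound only through a covering number. Given $R\ge1$ and $\varepsilon\in(0,1]$, let $m(\varphi)$ be the least number of boxes that cover $\varphi([-R,R]^n)$ and whose preimages have diameter at most $2\varepsilon$. A uniform grid gives $m(\varphi)=O(D^n)$ on $\Phi_D$. Because segments pull back to connected curves, one power of $D$ can be saved.

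**Lemma III.2 (Covering).** *The number $m(\varphi)$ is finite for every homeomorphism, and $m(\varphi)\le C(R/\varepsilon)^nD^{n-1}$ for $\varphi\in\Phi_D$.*

*Proof.* Finiteness follows from compactness. Let $\varphi\in\Phi_D$ and $\psi=\varphi^{-1}$. After a dilation of the observations, $\mathrm{Lip}(\psi)=1$ and $\mathrm{Lip}(\varphi)\le D$.

For $x\in[-R,R]^n$, let $U_x$ be the largest axis-parallel closed cube centered at $\varphi(x)$ on which $|\psi-x|\le\varepsilon$. Some $y'\in U_x$ satisfies $|\psi(y')-x|=\varepsilon$, so the half-side of $U_x$ is at least $\varepsilon/\sqrt n$. Shrink the half-side by $\delta=\varepsilon/(2\sqrt n)$. The smaller cube contains a point $y''$ with $|y''-y'|\le\varepsilon/2$, and hence $|\psi(y'')-x|\ge\varepsilon/2$.

The $\delta$-neighborhood of the segment $[\varphi(x),y'']$ lies in $U_x$. Therefore $\psi(U_x)$ contains the $\delta/D$-neighborhood of a curve joining $x$ to $\psi(y'')$. This curve has a point at each distance $0,2\delta/D,4\delta/D,\dots$ from $x$, up to $\varepsilon/2$. We obtain at least $D/2$ disjoint balls of radius $\delta/D$, so
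$$\mathrm{vol}\,\psi(U_x)\ge c\,\varepsilon^nD^{1-n}.$$

By the Besicovitch covering theorem for centered cubes [15, Chapter I], a countable subfamily of the $U_x$ covers $\varphi([-R,R]^n)$, with no point lying in more than $C$ of its members. All their preimages lie in $[-2R,2R]^n$. Comparing volumes proves the claim. ∎

**Theorem III.3 (Probability of misclassification).** *For every $\mathcal F\subset\mathcal M$ there are classifiers $\hat o_T=\hat o_T(y_0,\dots,y_T)$ with the following property. For every homeomorphism $\varphi$ there is $T_0(\varphi)<\infty$ such that*
$$\sup_{M\in\mathcal F}\mathbb P_{M,\varphi}\big(\hat o_T\ne\mathrm{or}(\theta)\big)\le e^{-c\Delta_{\mathcal F}^2T}\qquad\text{for all }T\ge T_0(\varphi).$$
*If $\varphi\in\Phi_D$, then $T_0(\varphi)\le C_{\mathcal F}D^{n-1}\log(2D^{n-1})$, where $C_{\mathcal F}$ depends only on $n,\beta,\sigma$ and $\Delta_{\mathcal F}$.*

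*Proof.* Put $\eta=\Delta_{\mathcal F}/1000$.

*Step 1: a grid in the state space.* Tile $[-R,R]^n$ by equal cubes. Let $g:\mathbb R^n\to\{1,\dots,K\}$ label the cubes and the complement of their union. Let $q$ be the Lebesgue density of $Q_M$. Define $\bar p$ and $\bar q$ by averaging $p$ over cubes and $q$ over products of cubes, with value zero elsewhere.

These averaging operators are $L^1$ contractions that converge strongly to the identity as the grid grows and is refined. By Lemma II.2, one grid gives $\|p-\bar p\|_1\le\eta/3$ and $\|q-\bar q\|_1\le\eta/3$ for all $M\in\mathcal M$. Set $G=\bar q/(\bar p\otimes\bar p)$, with $0/0=0$. The integral of $G$ in either variable against $p$ or $\bar p$ is at most one. Hence
$$\|L-G\|_{L^1(\nu\otimes\nu)}\le\|q-\bar q\|_1+2\|p-\bar p\|_1\le\eta. \tag{4}$$

By uniform integrability, choose $\varepsilon$ so that, for all $M$, the points outside $[-R,R]^n$ or within $2\varepsilon$ of a cube face have $\nu$-mass at most $\eta$. We use these $R$ and $\varepsilon$ in $m(\varphi)$.

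*Step 2: the classifier.* A list of $m$ boxes with labels in $\{1,\dots,K\}$ defines a labeling of the observations. A point receives the label of the first box containing it, or the label $1$ if there is none. Let $\mathcal L_m$ be the set of these labelings.

Let $\hat Q$ be the empirical distribution of $(y_0,y_1),\dots,(y_{T-1},y_T),(y_T,y_0)$. Its two marginals agree. In the spirit of the weak regularity lemma [12], select a labeling that refinement changes as little as possible:
$$\hat\ell\in\arg\min_{\ell\in\mathcal L_m}\ \max_{\ell'\in\mathcal L_m}\Delta\big(\hat Q_\ell,\hat Q_{(\ell,\ell')}\big). \tag{5}$$
Let $\hat o_T$ be a sign $o$ that minimizes
$$\inf\{\Delta(\hat Q_{\hat\ell},Q_{M'}):M'\in\mathcal F,\ \mathrm{or}(\theta')=o\}.$$
Only finitely many labelings of the sample occur, and they are determined by its coordinatewise ranks. With a fixed rule for ties, $\hat o_T$ is therefore well defined and measurable.

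*Step 3: uniform deviations.* Let $Q^y$ be the law of $(y_0,y_1)$, and put $b=\lceil4nm/\eta\rceil$. Marginal quantiles split each coordinate axis into at most $2b$ pieces. Each piece is a single point or an open interval of marginal probability at most $1/b$.

Given $\ell,\ell'\in\mathcal L_m$, round every box endpoint to a fixed representative of its piece. This changes the labelings only on a union $S$ of at most $4nm$ open slabs, and $\mathbb P(y_0\in S)\le\eta$. There are at most $(2b)^{4nm}K^{2m}$ possibilities for the rounded labelings together with $S$.

For each possibility, apply Lemma II.3 to the event $\{y_t\in S\}$ and to the $2^{K^4}$ events determined by the rounded labels of $(y_t,y_{t+1})$. Suppose $T\ge1/\eta$. Then all their $\hat Q$-frequencies are within $2\eta$ of their probabilities, except with probability at most
$$\exp\big(C_1m\log(2m)-c_1\eta^2T\big). \tag{6}$$
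Here $c_1$ depends only on $n$ and $\beta$, while $C_1$ also depends on $K$ and $\eta$.

Changing labels on a set of mass $a$ changes the law of the label pair by at most $4a$ in $\|\cdot\|_1$. Outside the exceptional event, therefore,
$$\|\hat Q_{(\ell,\ell')}-Q^y_{(\ell,\ell')}\|_1\le12\eta+4\eta+4\eta=20\eta\quad\text{for all }\ell,\ell'\in\mathcal L_m. \tag{7}$$

*Step 4: correctness.* Assume (7) and $m\ge m(\varphi)$. Take a cover defining $m(\varphi)$, and label each box by the value of $g$ at some point of its preimage. This gives $\ell^*\in\mathcal L_m$ with $\nu(\ell^*\circ\varphi\ne g)\le\eta$.

For any $\ell\in\mathcal L_m$, compare successively
$$Q_M,\qquad (Q_M)_{(g,\ell\circ\varphi)},\qquad Q^y_{(\ell^*,\ell)},\qquad \hat Q_{(\ell^*,\ell)}.$$
Lemma II.5, (4) and (7) give
$$\Delta(Q_M,\hat Q_{(\ell^*,\ell)})\le2\eta+20\eta+100\eta=122\eta.$$
This includes the case $\ell=\ell^*$, so the objective in (5) is at most $244\eta$ at $\ell^*$, and hence also at $\hat\ell$. It follows that
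$$\Delta(\hat Q_{\hat\ell},Q_M)\le\Delta(\hat Q_{\hat\ell},\hat Q_{(\hat\ell,\ell^*)})+122\eta\le366\eta<\Delta_{\mathcal F}/2.$$
Thus $\hat o_T=\mathrm{or}(\theta)$.

Finally, let $m$ be the largest positive integer with $C_1m\log(2m)\le c_1\eta^2T/2$, or $m=1$ if there is none. This choice does not involve $\varphi$. Once $T\ge C_{\mathcal F}\,m(\varphi)\log(2m(\varphi))$, we have $m\ge m(\varphi)$ and (6) is at most $e^{-c_1\eta^2T/2}$. Lemma III.2 completes the proof. ∎

### C. Optimality of the burn-in time

Radius-dependent rotations are a classical source of ambiguity in nonlinear mixing [16]. We use a very tight one. Moving the observation radially by $2\pi$ will rotate the state through a full turn while barely changing its length. Small random radial displacements then give different neighborhoods independent, almost uniform phases.

The next lemma separates the effect of a displacement on the phase from its other, much weaker, effects.

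**Lemma III.4 (Decoupling a phase).** *Let $\Lambda$ be large, let $2^{-n}\Lambda^2\le v\le\Lambda^3$, and let $I$ be an interval containing $[-\Lambda^3/2,\Lambda^3/2]$. Let $F(s,\tau)$ be continuous, entire in $s$, $2\pi$-periodic in $\tau\in\mathbb R$, and positive for $s\in I$. Suppose that*
$$|F(s,\tau)/F(0,\tau)-1|\le\exp\big(\Lambda^{-6}(|s|+|s|^2)\big)-1\qquad(s\in\mathbb C). \tag{8}$$
*Then, with constants depending only on $n$,*
$$\int_Ie^{-s^2/2v}F(s,s)\,ds=\big(1+O(e^{-c\Lambda^2})\big)\int_Ie^{-s^2/2v}\langle F(s,\cdot)\rangle\,ds.$$

*Proof.* Fix $\tau$ and put $G(s)=e^{-s^2/2v}F(s,\tau)/F(0,\tau)$. For real $s,b$ with $|b|\le v$, (8) gives
$$|G(s+ib)|\le Ce^{-s^2/4v+b^2/2v}.$$
Shifting the contour by $\pm iv$ shows that $|\int G(s)e^{-ils}ds|\le C\sqrt v\,e^{-v(|l|-1/2)}$. Poisson summation and the Gaussian bound outside $I$ now give
$$2\pi\sum_{j:\,\tau+2\pi j\in I}G(\tau+2\pi j)=\int_IG+O(e^{-c\Lambda^2}).$$
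The error is also a relative error, because $G>0$ on $I$ and $G\ge1/2$ on $[-1,1]$. Multiply by $F(0,\tau)$ and average over $\tau$. ∎

**Theorem III.5 (Lower bound).** *Fix $n\ge2$ and $\sigma\in(0,1)$. Consider the stationary systems with noise $\mathcal N(0,I_n)$ and matrices*
$$\theta_+=\sigma I_n,\qquad\theta_-=\sigma\operatorname{diag}(1,-1,1,\dots,1).$$
*As $D\to\infty$, uniformly over $T\le D^{n-1}/(\log D)^{22n}$ and over all classifiers $\hat o_T$,*
$$\max_{\pm}\ \sup_{\varphi\in\Phi_D}\mathbb P_{\theta_\pm,\varphi}(\hat o_T\ne\pm1)\ge\tfrac12-o(1).$$

*Proof.* In this proof, constants depend on $n$ and $\sigma$. We draw $\varphi\in\Phi_D$ at random, independently of the states. It suffices to show that the two resulting laws of $y=(y_0,\dots,y_T)$ are at total variation distance $o(1)$. Set
$$H^2=\frac D{(\log D)^9},\qquad N=H^{2(n-1)},\qquad\Lambda=\lceil\log N\rceil,\qquad W=\Lambda^{11}.$$
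For large $D$ we have $T+1\le N\Lambda^{-12n-10}$. Identify $\mathbb R^n$ with $\mathbb C\times\mathbb R^{n-2}$. Write states as $(re^{i\vartheta},z)$ and observations as $(\varrho e^{i\omega},\zeta)$.

*Step 1: the random sensor.* Let $h(s)=\max(0,1-|s|)$. Form a partition of unity $(b_j)$ on the observation space from all products of the following three factors:

* a radial factor $h(\varrho/W-k)$, for an integer $k\ge0$;
* the angular factor $1$ if $k\le1$, and otherwise one of the $k$ piecewise linear hat functions at $k$ equally spaced angles;
* a factor $\prod_lh(\zeta_l/W-k_l)$, for integers $k_l$.

Each $b_j$ is $C/W$-Lipschitz and has support of diameter at most $C_0W$. At most $2^n$ of them are positive at any point. Call $j$ *inner* if $k\le1$, and *outer* otherwise.

Draw independent coefficients $a_j$ from $\mathcal N(0,\Lambda^3)$ conditioned on $|a_j|\le\Lambda^3$. Put
$$\alpha=\sum_{j\text{ outer}}a_jb_j,\qquad\gamma=\sum_{j\text{ inner}}a_jb_j,\qquad u=\varrho+\alpha,$$
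and define
$$\psi(\varrho e^{i\omega},\zeta)=\Big(\frac uH\,e^{i(\omega+\gamma+\min\{u,2\Lambda H\})},\ \frac\zeta{H^2}\Big). \tag{9}$$
We factor $\psi=\psi_3\circ\psi_2\circ\psi_1$ as follows.

* The map $\psi_1$ rotates by $\gamma$. This angle does not depend on $\omega$, vanishes for $\varrho\ge2W$, and is $C\Lambda^3/W$-Lipschitz. So $\psi_1$ and its inverse are $C\Lambda^3$-Lipschitz.
* The map $\psi_2$ adds the radial displacement $\alpha\circ\psi_1^{-1}$, which is bounded by $\Lambda^3$ and vanishes for $\varrho\le W$. Thus $\psi_2-\mathrm{id}$ has Lipschitz constant at most $C\Lambda^6/W\le1/2$. So $\psi_2$ is a homeomorphism of distortion at most $3$.
* The map $\psi_3$ performs the remaining twist and scaling in (9). It is $C\Lambda$-Lipschitz, and its inverse is $C\Lambda H^2$-Lipschitz.

Hence $\varphi=\psi^{-1}$ is a homeomorphism of distortion at most $C\Lambda^8H^2\le D$. In polar coordinates one finds that the Jacobian of $\psi$ is, almost everywhere,
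$$J=\frac1N\,\frac u\varrho\,\big(1+\partial_\varrho\alpha-\partial_\omega\alpha\,\partial_\varrho\gamma\big). \tag{10}$$
Since $|\partial_\omega\alpha|\le C\Lambda^3$ for $\varrho\le2W$, each of the last two factors is $1+O(\Lambda^6/W)$.

*Step 2: collisions are sparse.* Link two times $t,t'$ if some $b_j$ is positive at both $y_t$ and $y_{t'}$. Call the connected components *clusters*. Call two times *close* if $|y_t-y_{t'}|\le C_0\Lambda W$.

Given the sensor and the past, each observation has density at most $C/N$, by (10). Consider $k$ prescribed pairs of times whose later members are distinct. The probability that all these pairs are close is at most $\pi_0^k$, where
$$\pi_0=C\Lambda^{12n}/N,\qquad\Lambda^9(T+1)\pi_0\le C/\Lambda. \tag{11}$$

A *quiet stretch* is a maximal run of consecutive times in $\{1,\dots,T-1\}$ whose clusters are singletons, provided that it has at least $\Lambda^6$ elements. Define a multigraph $\Gamma$ whose vertices are the clusters. For each $t$ such that neither $t-1$ nor $t$ lies in a quiet stretch, it has an edge $e_t$ joining their clusters. We claim that under either system, with probability $1-o(1)$:

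* **(a)** $\varrho_t\le\Lambda H+\Lambda^3$ for all $t$;
* **(b)** every cluster has fewer than $\Lambda$ elements;
* **(c)** $\Gamma$ is a forest, with no loops or parallel edges.

Property (a) follows from $\max_t|x_t|\le\Lambda$, which fails with probability at most $CNe^{-c\Lambda^2}$.

If (b) fails, there is a connected set of $\Lambda$ times, all close to the earliest one. By (11), this has probability at most $N((T+1)\pi_0)^{\Lambda-1}=o(1)$. When (b) holds, any two times in one cluster are close.

Next suppose that (b) holds and that $\Lambda^9$ consecutive edges $e_t$ belong to $\Gamma$. Their time window contains at least $\Lambda^3-1$ times in non-singleton clusters, so it meets at least $\Lambda$ such clusters. This gives $\Lambda$ disjoint close pairs, each with a member in the window. The probability that any such window exists is at most $N(2\Lambda^9(T+1)\pi_0)^\Lambda=o(1)$.

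Exclude these events, and traverse a simple cycle of $\Gamma$. Say that the cycle *jumps* at a cluster if it enters and leaves through different times. It has $k\ge1$ jumps, and they give $k$ disjoint close pairs. Between jumps, time moves monotonically by at least one and at most $\Lambda^9$ steps. There are at most $(2\Lambda^9(T+1))^k$ choices for these oriented intervals. The probability of a cycle is thus at most
$$\sum_{k\ge1}\big(2\Lambda^9(T+1)\pi_0\big)^k=o(1).$$
This proves (c).

*Step 3: revealing all but one number per cluster.* For a cluster $k$, let $\mathcal J_k$ be the set of indices $j$ such that $b_j(y_t)>0$ for some $t$ in that cluster. These sets are disjoint. For $j\in\mathcal J_k$, write $a_j=s_k+d_j$, where $s_k$ is the mean of the coefficients in $\mathcal J_k$. Let $d$ collect all the $d_j$ and all coefficients outside $\bigcup_k\mathcal J_k$. With probability $1-o(1)$ we also have

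* **(d)** $|d_j|\le\Lambda^3/2$ for all $j\in\bigcup_k\mathcal J_k$.

Indeed, when $\max_t|x_t|\le\Lambda$, these indices belong to a deterministic set of size at most $N^3$. Each $|a_j|$ exceeds $\Lambda^3/4$ with probability at most $Ce^{-c\Lambda^3}$.

We compare the two laws of $(y,d)$. As a reference measure for $(y,a)$, take Lebesgue measure times the prior. Under this measure and given $(y,d)$, the $s_k$ are independent. Each has law $\mathcal N(0,v_k)$ conditioned on an interval $I_k\subset[-\Lambda^3,\Lambda^3]$, with $v_k=\Lambda^3/|\mathcal J_k|$. By (b) and (d), $v_k$ and $I_k$ meet the requirements of Lemma III.4.

Write $\mathbb E_s$ for expectation over these variables. With respect to the image of the reference measure, the two densities of $(y,d)$ are
$$Z_\pm=\mathbb E_s\Big[p_\pm\big(\psi(y_0),\dots,\psi(y_T)\big)\prod_tJ(y_t)\Big].$$
Here $p_\pm$ is the density of the state trajectory,
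$$p_\pm\propto\exp\Big(-\sum_t\xi_t(r_t^2+|z_t|^2)+\sigma\sum_{t\ge1}\big[z_{t-1}^{\mathsf T}z_t+r_{t-1}r_t\cos(\vartheta_t\mp\vartheta_{t-1})\big]\Big). \tag{12}$$
The numbers $\xi_t\in(0,1)$ and the normalizing constant are the same for both signs. Properties (a)–(d) depend only on $(y,d)$. It therefore suffices to show that $Z_+/Z_-=1+o(1)$, uniformly over almost all $(y,d)$ that have them.

*Step 4: the phases become uniform.* The sum of the outer $b_j$ is a function $\lambda(\varrho)$. It equals $0$ for $\varrho\le W$, equals $1$ for $\varrho\ge2W$, and is affine in between. Near an observation $y_t$ in cluster $k$, the variable $s_k$ adds $\lambda s_k$ to $\alpha$ and $(1-\lambda)s_k$ to $\gamma$.

By (a), the minimum in (9) equals $u$ for all admissible $s$, and $0\le r_t\le2\Lambda$. The coordinate $z_t$ does not depend on $s$. Marking values at $s=0$ by a superscript, we obtain from (9) and (10)
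$$r_t=r_t^0+\frac{\lambda(\varrho_t)s_k}H,\qquad\vartheta_t=\vartheta_t^0+s_k,\qquad J(y_t)=J_t^0(1+\epsilon_ts_k)(1+\epsilon_t's_k),$$
with $|\epsilon_t|+|\epsilon'_t|\le C\Lambda^3/W$.

Let $F_\pm(s,\tau)$ be the integrand of $Z_\pm$ with each $\vartheta_t$ replaced by $\vartheta_t^0+\tau_k$. Then $Z_\pm=\mathbb E_sF_\pm(s,s)$. Fix $\tau$ and admissible values of all shifts except $s_k$. The ratio of $F_\pm$ to its value at $s_k=0$ is a product of

* at most $2\Lambda$ factors $1+\epsilon s_k$ with $|\epsilon|\le C\Lambda^{-8}$, and
* one factor $\exp(\epsilon s_k+\epsilon's_k^2)$ with $|\epsilon|+|\epsilon'|\le C\Lambda^2/H$.

Majorizing the power series gives (8). Apply Lemma III.4 to one cluster after another. There are at most $N$ clusters and $Ne^{-c\Lambda^2}\to0$, so
$$Z_\pm=(1+o(1))\,\mathbb E_s\langle F_\pm(s,\cdot)\rangle. \tag{13}$$

*Step 5: averaging removes the orientation.* Fix $s$, and put
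$$\kappa_t=\sigma r_{t-1}r_t\in[0,4\Lambda^2],\qquad V_t(\vartheta)=\frac{e^{\kappa_t\cos\vartheta}}{\langle e^{\kappa_t\cos}\rangle}.$$
By (12), $F_\pm$ equals $\prod_tV_t(\vartheta_t\mp\vartheta_{t-1})$ times a factor that depends neither on $\tau$ nor on the sign.

Expanding the exponential shows that the Fourier coefficients $\hat V_t(l)$ are nonnegative. Their sum is $V_t(0)\le e^{4\Lambda^2}$, and $\hat V_t(0)=1$. Since $V_t\ge e^{-2}$ on $[-1/\Lambda,1/\Lambda]$,
$$1-\hat V_t(l)=\langle V_t(\vartheta)(1-\cos l\vartheta)\rangle\ge c\Lambda^{-3}\qquad(l\ne0).$$

Each time in a quiet stretch has its own uniform phase. Average the factors touching that stretch over these phases. The result is a sum over $l$ of the products $\prod_t\hat V_t(l)$, each multiplied by a number of modulus one, and the term $l=0$ equals $1$. For either sign, and uniformly in the other phases, the result is therefore
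$$1+O\big(e^{4\Lambda^2}(1-c\Lambda^{-3})^{\Lambda^6}\big)=1+O(N^{-2}).$$

Different stretches involve disjoint sets of factors, and the remaining factors are indexed by the edges of the forest $\Gamma$. Averaging over the phase of a leaf replaces its single factor by $1$. Removing leaves one at a time gives
$$\Big\langle\prod_tV_t(\vartheta_t\mp\vartheta_{t-1})\Big\rangle=1+O(N^{-1})$$
for both signs, uniformly in $s$. By (13), $Z_+/Z_-=1+o(1)$. ∎

### D. Implications of Theorems III.3 and III.5

*1) The rate.* For Gaussian noise, Proposition III.1 and Theorem III.3 give error at most $e^{-c\sigma^2T}$ in any coordinates, after the burn-in. This order cannot be improved even when $\varphi=\mathrm{id}$ is known. The relative entropy between the trajectories of $\theta_+$ and $\theta_-$ is $2\sigma^2T/(1-\sigma^2)$. By [17, Theorem 2.2], one of the two error probabilities is at least $\frac14e^{-2\sigma^2T/(1-\sigma^2)}$.

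*2) Sample complexity.* Let $n\ge2$ and $\sigma\le1/2$, and take $\beta$ large enough in terms of $n$ that $\mathcal G$ contains both systems of Theorem III.5. Let $T^*(D,\delta)$ be the least $T$ at which some classifier has error at most $\delta\le1/8$ on all of $\mathcal G\times\Phi_D$. For large $D$,
$$\max\Big\{\frac{D^{n-1}}{(\log D)^{22n}},\ \frac{c\log(1/\delta)}{\sigma^2}\Big\}\le T^*(D,\delta)\le\max\Big\{C_{\mathcal G}D^{n-1}\log D,\ \frac{C\log(1/\delta)}{\sigma^2}\Big\}.$$
The cost of unknown coordinates thus adds to the cost of confidence instead of multiplying it. For fixed $\delta$, the sample complexity is $D^{n-1+o(1)}$ on both $\mathcal G$ and $\mathcal M$.

*3) The role of the dimension.* For $n=1$, homeomorphisms map intervals to intervals, so $m(\varphi)$ and the burn-in time are bounded over all sensors. For $n\ge2$, letting $D\to\infty$ in Theorem III.5 shows that the worst-case error over all sensors is at least $1/2$ at every fixed $T$. This is so although a single classifier converges exponentially for each sensor.

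*4) Limitations.* The two bounds differ by a power of $\log D$, and we do not determine how the burn-in depends on $\sigma$. For non-Gaussian noise, the positivity of $\Delta_{\mathcal F}$ comes from compactness and is not quantitative. We make no claim that (5) can be computed efficiently.

## IV. Example

A mild nonlinearity already defeats least squares. Let $0<\epsilon\le1$, $\sigma=\epsilon^2/20$, $\theta=\operatorname{diag}(1/2,-\sigma)$ and $w_t\sim\mathcal N(0,I_2)$. The first state coordinate has variance $4/3$. The sensor
$$\varphi(x^{(1)},x^{(2)})=\big(x^{(1)},\ x^{(2)}+\epsilon(\cos x^{(1)}-e^{-2/3})\big)$$
has distortion at most $(1+\epsilon)^2$ and produces centered observations. By independence and parity,
$$\mathbb E[y_1y_0^{\mathsf T}]=\operatorname{diag}\Big(\frac23,\ -\frac\sigma{1-\sigma^2}+\epsilon^2e^{-4/3}\big(\cosh\tfrac23-1\big)\Big).$$
Since $e^{-4/3}(\cosh\frac23-1)>0.06$, both entries are positive. By the ergodic theorem, the least squares estimator computed from the $y_t$ converges almost surely to a matrix of orientation $+1$, whereas $\mathrm{or}(\theta)=-1$. The projection used in [1] preserves orientation and so retains this error. On the same data, the classifier of Theorem III.3 has error at most $e^{-c\sigma^2T}$ for all large $T$.
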